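\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\C}{\mathbf{C}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\E}{\mathbf{E}}

\title{$k$-extendibility of bipartite quantum states when $k$ grows with the dimension}
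\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lancien proved that, for fixed $k$, the mean width of the set of $k$-extendible states on $\C^d\otimes\C^d$ is equivalent to $2/(\sqrt{k}\,d)$ as $d\to\infty$, and asked what happens when $k$ grows with $d$. We determine the order of this mean width for every $k$. We show that it is equivalent to $2/(\sqrt k\,d)$ if and only if $k/d\to0$, and that it is equivalent to the mean width of the set of separable states if and only if $k/d\to\infty$. We also show that, when $k\to\infty$ and $k/d\to0$, random states induced by an environment $\C^s$ become $k$-extendible at the sharp threshold $s\sim kd^2/4$.
\end{abstract}

\maketitle

\section{Introduction}

The symmetric extension tests of Doherty, Parrilo and Spedalieri \cite{DPS} approximate the set $\cS$ of separable states from the outside.

\begin{definition}
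A state on $\A\otimes\B$ is $k$-extendible if it is the marginal of a state on $\A\otimes\B^{\otimes k}$ that commutes with all permutations of the copies of $\B$. The set of these states is denoted by $\cE_k$.
\end{definition}

Throughout, $\A=\B=\C^d$. The sets $\cE_k$ decrease to $\cS$, and we ask how fast this happens in a typical direction. This is measured by the mean width $w$, which for $\cS$ is of order $d^{-3/2}$ \cite{AS}.

Lancien \cite{Lancien} proved two results for fixed $k$ and $d\to\infty$. First, $w(\cE_k)\sim2/(\sqrt k\,d)$. Second, a random state induced by an environment of dimension $cd^2$ is typically not $k$-extendible when $c<(k-1)^2/4k$. Section 9 of that paper raises the question of growing $k$. There the formula for the mean width is extended to $k\ll d^{2/7}/(\log d)^{5/7}$, and an environment of dimension $Ckd^2\log^2d$ is shown to suffice for $k$-extendibility.

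Other available tools reach two further ranges. The moment method of Haagerup and Thorbj{\o}rnsen for Gaussian matrices with matrix coefficients (see \cite[Corollary 4.5]{Pisier}) has here a relative error of order $\sqrt{k\log d/d}$, so it covers $k\ll d/\log d$. At the other end, the trace-norm de Finetti theorem \cite{CKMR} is informative for $k\gg d^2$. The condition $k\gg d$ is known to be enough for the smaller set of states with an extension supported on the symmetric subspace \cite{NOP}. The dimension-efficient theorem of \cite{BCY} is in the one-way LOCC norm, and does not by itself resolve the scale $d^{-3/2}$.

We close the gap from both sides. Our main result, Theorem \ref{th:width}, gives universal constants $c,C>0$ such that, as $d\to\infty$ and uniformly in $k$,
\begin{align*}
(1-o(1))\sqrt{1+k/d}\ &\leq\ \frac{w(\cE_k)}{2/(\sqrt k\,d)}\ \leq\ 1+C(k/d)^{1/3}+o(1) &&\text{if } k\leq d,\\
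1+c\,d/k\ &\leq\ \frac{w(\cE_k)}{w(\cS)}\ \leq\ 1+C(d/k)^{1/4}+o(1) &&\text{if } k\geq d.
\end{align*}
Lancien's formula holds exactly when $k/d\to0$, and the hierarchy is asymptotically tight on average exactly when $k/d\to\infty$. Our second result, Theorem \ref{th:threshold}, concerns random-induced states. Table \ref{table} summarises both.

\begin{table}[h]
\caption{The three regimes, as $d\to\infty$}\label{table}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
& $1\ll k\ll d$ & $k\asymp d$ & $k\gg d$\\ \hline
mean width of $\cE_k$ & $\sim2/(\sqrt k\,d)$ & $\asymp d^{-3/2}$ & $\sim w(\cS)$\\ \hline
threshold environment dimension & $\sim kd^2/4$ & $\asymp d^3$ & not determined here\\ \hline
\end{tabular}
\end{table}

The lower bounds on the mean width are proved in Section \ref{sec:lower} and the upper bounds in Section \ref{sec:upper}, with two lemmas deferred to Appendices \ref{app:measure} and \ref{app:flips}. Section \ref{sec:threshold} treats random-induced states, and Section \ref{sec:questions} lists what remains open.

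Several ideas come from elsewhere. Creation operators on Fock space have recently been used to bound norms of Gaussian matrices in \cite{BKM,BKNPW}. Measuring some particles and conditioning on the outcome is a standard step in de Finetti theorems \cite{CKMR,BH}. The measurement of Appendix \ref{app:measure} is modelled on tomography by random purification \cite{TWZ,PSTW}. Section \ref{sec:threshold} uses the Gaussian approximation and majorization method of Aubrun, Szarek and Ye \cite{ASY}, and Lancien's moment formula.

\subsection*{Notation}
The letters $c,C$ denote positive universal constants, and $d$ is assumed large. Until Section \ref{sec:threshold}, $o(1)$ refers to $d\to\infty$ and is uniform in all other parameters. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms, $\tr$ for the normalised trace, and $E_{xy}$ for matrix units.

Let $G$ be a GUE matrix on $\A\otimes\B$, that is, a standard Gaussian vector in the space of Hermitian operators. For a set $K$ of states, put $h_K(M)=\sup_{\sigma\in K}\Tr(M\sigma)$. Then $w(K)=\E h_K(G)/\E\|G\|_2$, and $\E\|G\|_2\sim d^2$. We set
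\[
e_k=\E h_{\cE_k}(G),\qquad e_\infty=\E h_\cS(G),\qquad \|M\|_\times=\sup|\langle a\otimes b|M|a'\otimes b'\rangle|,
\]
the supremum being over unit vectors. Fixing $b$ for the lower bound, and using a net for the upper bound, one gets the standard estimates
\begin{equation}\label{eq:sep}
c\sqrt d\leq e_\infty\leq\E\|G\|_\times\leq C\sqrt d.
\end{equation}
Let $H(M)=\sum_{j=1}^kM_{\A\B_j}$ on $\A\otimes\B^{\otimes k}$, and $\pi(X)=\sum_{j=1}^kX_{\B_j}$. Symmetrising the extension, as in \cite[Lemma 1.3]{Lancien}, gives
\[
k\,h_{\cE_k}(M)=\lmax(H(M)).
\]
If $V\subset\B^{\otimes k}$ is a nonzero $U(d)$-invariant subspace, $H_V$ denotes the restriction of $H$ to $\A\otimes V$, and $\Lambda(V)=\E\lmax(H_V(G))$. The function $\lmax(H_V(\cdot))$ is $k$-Lipschitz for $\|\cdot\|_2$.

\subsection*{Preliminary technical lemmas}
Let $V_\lambda$ be the irreducible representation of $U(n)$ with Young diagram $\lambda$. The \emph{first-row operator} $R$ of a polynomial representation is the operator equal to $\lambda_1$ on the isotypic component of $V_\lambda$. Let $F=\sum E_{xy}\otimes E_{yx}$ be the flip, and let $\Phi=\sum E_{xy}\otimes E_{xy}\geq0$.

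\begin{fact}\label{fact:rep}
\begin{enumerate}
\item If one restricts to the unitary group of a subspace, or keeps one factor of a tensor product of polynomial representations, the new first-row operator commutes with $R$ and is at most $R$.
\item The Casimir operator $\sum_{u,v}\pi(E_{vu})\pi(E_{uv})$ equals $\sum_i\lambda_i(\lambda_i+n+1-2i)\leq|\lambda|(\lambda_1+n-1)$ on $V_\lambda$.
\item On $\C^n\otimes(\C^n)^{\otimes m}$, with factors numbered $0,\dots,m$ and $R$ referring to the last $m$ factors,
\[
\sum_{i=1}^mF_{0i}\leq R\qquad\text{and}\qquad\sum_{i=1}^m\Phi_{0i}\leq R+n-1 .
\]
\end{enumerate}
\end{fact}

Part (1) follows from the branching and Littlewood--Richardson rules, and (2) is classical. By (2) and Pieri's rule, the two operators in (3) have eigenvalues of the form $\lambda_i+1-i$ and $\lambda_i+n-i$ respectively.

\begin{lemma}\label{lem:sym}
For $V=\Sym^m(\B)$ and any Hermitian $M$,
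\[
\lmax(H_V(M))\leq m\,h_\cS(M)+2d\|M\|_\times\qquad\text{and}\qquad\|H_V(M)\|\leq(m+2d)\|M\|_\times .
\]
\end{lemma}

\begin{proof}
This is the coherent state argument of \cite{NOP}. Let $M_b=\langle b|M|b\rangle$, an operator on $\A$. The integral $\int\kb bb^{\otimes(m+1)}\mathrm db$ over the unit sphere is the normalised projection onto $\Sym^{m+1}(\B)$. Taking a partial trace gives
\[
H_V(M)=\dim V\int\big((m+d)M_b-\Tr_\B M\big)\otimes\kb bb^{\otimes m}\,\mathrm db .
\]
Now use $\dim V\int\kb bb^{\otimes m}\mathrm db=\Id_V$, $M_b\leq h_\cS(M)\leq\|M\|_\times$ and $\|\Tr_\B M\|\leq d\|M\|_\times$. The second bound follows from the first applied to $\pm M$.
\end{proof}

\begin{lemma}\label{lem:lowrank}
For any Hermitian $M$ and any projection $P$ of rank at most $r$ on $\A$,
\[
\lmax(H(PMP))\leq k\max(h_\cS(M),0)+Cr^2\sqrt{k\log d}\,\|M\|_\times .
\]
\end{lemma}

\begin{proof}
By \cite[Corollary 2]{BCY}, each $\rho\in\cE_k$ is within $C\sqrt{\log d/k}$ of some $\sigma\in\cS$ in the one-way LOCC norm. In particular $|\Tr((X\otimes Y)(\rho-\sigma))|\leq C\sqrt{\log d/k}\,\|X\|\|Y\|$ for Hermitian $X,Y$. The operator $PMP$ is a sum of at most $r^2$ such products with $\|X\|\leq1$ and $\|Y\|\leq\|M\|_\times$. Finally, $P\sigma P$ is a separable operator of trace at most $1$.
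\end{proof}

\section{Lower bounds on the mean width of the set of $k$-extendible states}\label{sec:lower}

\begin{proposition}\label{prop:lower}
For every $k$ we have $e_k\geq(2-o(1))\sqrt{d(d+k)/k}$. For $k\geq d$ we also have $e_k\geq e_\infty+c\,d^{3/2}/k$.
\end{proposition}

\begin{proof}
Take $V=\Sym^k(\B)$ and write $H_V=H_V(G)$. In the occupation number basis, the matrices $E_{xy}\otimes\pi(E_{uv})$ have nonnegative entries. So every term in the Wick expansion of $\E\tr H_V^{2p}$ is nonnegative. By Fact \ref{fact:rep}(2), each non-crossing pairing contributes $\sigma^{2p}$, where $\sigma^2=dk(d+k-1)$. Gaussian concentration for $\lmax(\pm H_V)$ then gives, with $\mathrm{Cat}_p$ the Catalan number,
\[
\mathrm{Cat}_p^{1/2p}\,\sigma\leq\big(\E\|H_V\|^{2p}\big)^{1/2p}\leq2^{1/2p}\big(\Lambda(V)+Ck\sqrt p\big).
\]
Since $\sigma\geq k\sqrt d$ and $ke_k\geq\Lambda(V)$, the choice $p=\lceil\sqrt d\rceil$ proves the first bound.

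For the second bound, note that with probability at least $1/2$,
\[
\|G\|_\times\leq C\sqrt d\qquad\text{and}\qquad\|G(a\otimes b)\|\geq d/2\ \text{ for all unit vectors }a,b.
\]
Indeed, for fixed $a,b$ we have $\|G(a\otimes b)\|\geq3d/4$ except with probability $e^{-cd^2}$. It remains to use a $1/100$-net of size $e^{Cd}$ and the event $\|G\|\leq3d$.

When these two bounds hold, let $a\otimes b$ attain $h_\cS(G)$. In the state $\psi=a\otimes b^{\otimes k}$, the observable $H_V$ has mean $\mu=kh_\cS(G)$. Consider the components of $H_V\psi$ in which exactly one copy of $\B$ is orthogonal to $b$. They show that the variance is at least
\[
k\,\big\|\big(\Id\otimes(\Id-\kb bb)\big)G(a\otimes b)\big\|^2\geq k(d^2/4-Cd).
\]
As $(\lmax-H_V)(H_V-\lambda_{\min})\geq0$, the variance is at most $(\lmax-\mu)(\mu-\lambda_{\min})$. For $k\geq d$, Lemma \ref{lem:sym} gives $\mu-\lambda_{\min}\leq Ck\sqrt d$. Hence $h_{\cE_k}(G)-h_\cS(G)\geq cd^{3/2}/k$ with probability at least $1/2$. This difference is always nonnegative, so the bound follows.
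\end{proof}

\section{Upper bounds on the mean width of the set of $k$-extendible states}\label{sec:upper}

\subsection{Strategy}
We identify the space of square-integrable functions of $G$ with the bosonic Fock space $\cF(\mathfrak h)=\bigoplus_n\Sym^n(\mathfrak h)$. The one-particle space $\mathfrak h=\bar\A\otimes\A\otimes\bar\B\otimes\B$ has an orthonormal basis $|xyuv\rangle$, consisting of the functions $G\mapsto\langle xu|G|yv\rangle$. We call its four factors \emph{legs} $1,2,3,4$. Let $c^\dagger_{xyuv}$ be the creation operators. The number operator $N$ satisfies $\langle f,Nf\rangle=\E|\nabla f|^2$. Multiplication by $H_V(G)$ is the operator
\[
H_V(G)=L+L^\dagger,\qquad L=\sum_{x,y,u,v}E_{xy}\otimes\pi(E_{uv})\otimes c^\dagger_{xyuv},
\]
on $\A\otimes V\otimes\cF(\mathfrak h)$. This holds in any orthonormal bases of $\A$ and $\B$.

We first find a state of nearly maximal energy with about $k\log^2d$ particles. Bounding $L$ in terms of $N$ alone would lose logarithms, because all these particles might occupy the same direction of one leg. We therefore measure a small fraction of them to locate the heavily occupied directions. This does not alter the law of $G$. The compression of $G$ to those directions is handled by Lemma \ref{lem:lowrank}, and the remaining terms by Fact \ref{fact:rep}.

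For a projection $Q$ on $\A$ or $\B$, let $R^{(i)}_Q$ be the first-row operator on $\cF(\mathfrak h)$ for the unitary group of the corresponding subspace of leg $i$. Note that $R^{(i)}_Q\leq N$. Expectation in a quantum state is written $\av\cdot$.

\subsection{A nearly optimal state with few heavily occupied directions}

\begin{lemma}\label{lem:gibbs}
There is a function $\Psi(G)$, with values in the unit sphere of $(\A\otimes V)\otimes\overline{(\A\otimes V)}$, such that in the state $\Psi$ we have $\av{H_V(G)}\geq(1-1/\log d)\Lambda(V)$ and $\av N\leq k\log^2d$.
\end{lemma}

\begin{proof}
Write $H_V(G)=\sum_ag_aT_a$, with $g_a$ independent standard real Gaussians. Let $\beta=(k+1)\log^2d/\Lambda(V)$, let $\omega=e^{\beta H_V}/\Tr e^{\beta H_V}$, and let $\Psi=\omega^{1/2}$. The first claim follows from $\Tr(H_V\omega)\geq\lmax(H_V)-\beta^{-1}\log d^{k+1}$.

In an eigenbasis of $\omega$, the inequality $4(\sqrt p-\sqrt q)^2\leq(p-q)(\log p-\log q)$ gives
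\[
4\|\partial_a\Psi\|_2^2\leq\Tr(\partial_a\log\omega\cdot\partial_a\omega)=\beta\Tr(T_a\,\partial_a\omega).
\]
Gaussian integration by parts yields $4\av N\leq\beta\E\Tr(H_V\omega)\leq(k+1)\log^2d$.
\end{proof}

The \emph{beam splitter} $U_\e:\cF\to\cF\otimes\cF$ is the second quantisation of the isometry $\xi\mapsto(\sqrt{1-\e}\,\xi,\sqrt\e\,\xi)$. It sends each particle to the second output with probability $\e$. The next lemma is proved in Appendix \ref{app:measure}.

\begin{lemma}\label{lem:measure}
Let $\mathfrak k$ be a finite-dimensional Hilbert space and $1\leq r<d$. There is a measurement $\mathsf M(\mathrm dP)$ on $\cF(\C^d\otimes\mathfrak k)$, whose outcomes are rank $r$ projections on $\C^d$, such that for $0<\e<1$,
\[
U_\e^\dagger\Big(\int R_{\Id-P}\otimes\mathsf M(\mathrm dP)\Big)U_\e\leq\frac C\e\Big(d+\frac Nr\Big).
\]
Here $R_{\Id-P}$ is the first-row operator for the unitary group of the range of $\Id-P$.
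\end{lemma}

\begin{proposition}\label{prop:state}
Let $k\leq d\log d$, $0<\e\leq1/4$ and $r=\lceil\log^3d\rceil$. There are a random state on $\A\otimes V\otimes\cF(\mathfrak h)$ and, on the same probability space, random projections $P$ on $\A$ and $\Pi$ on $\B$, of ranks at most $2r$ and $r$, such that:
\begin{enumerate}
\item[(a)] $\E\av{\varphi(G)}=\E\varphi(G)$ for every integrable scalar function $\varphi$;
\item[(b)] $\E\av{H_V(G)}\geq(1-2\e)(1-1/\log d)\Lambda(V)$;
\item[(c)] $\E\av N\leq k\log^2d$ and $\E\av{R^{(1)}_{\Id-P}+R^{(2)}_{\Id-P}+R^{(3)}_{\Id-\Pi}}\leq Cd/\e$.
\end{enumerate}
\end{proposition}

\begin{proof}
Start from $\Psi$ and send its Fock factor through three successive beam splitters, always keeping the first output. On the second output of the $i$-th splitter, perform the measurement of Lemma \ref{lem:measure} for leg $i$. The outcomes determine two subspaces of $\A$ and one of $\B$. Let $P$ project onto the sum of the first two, and $\Pi$ onto the third. The random state is the reduced state conditioned on the outcomes.

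On functions of $G$, the splitter acts by $(U_\e f)(G_1,G_2)=f(\sqrt{1-\e}\,G_1+\sqrt\e\,G_2)$. After three splitters the state is thus $\Psi(G)$, where $G$ and the kept variable $G_1$ are standard Gaussian with $\E[G_1|G]=(1-\e)^{3/2}G$. Averaging over the outcomes does not change the state of the kept systems. So (a) follows from $\|\Psi(G)\|_2=1$, and (b) from $(1-\e)^{3/2}\geq1-2\e$.

Removing particles does not increase $N$. By Fact \ref{fact:rep}(1), the first-row operators increase neither when particles are removed nor when $P$ is enlarged. As $k\log^2d/r\leq d$, Lemma \ref{lem:measure} gives (c).
\end{proof}

\subsection{Estimates on the creation operators}
Fix projections $P$ on $\A$ and $\Pi$ on $\B$, and put $Q=\Id-P$. We work in bases that diagonalise them, and write $x\in P$ if the basis vector $x$ is in the range of $P$. Let $L_\Pi$ be the part of the sum $L$ in which $u\in\Pi$ and $x,y$ are not both in $P$. Then
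\begin{equation}\label{eq:split}
H_V(G)=H_V(PGP)+L_\Id+L_\Id^\dagger,\qquad L_\Id=L_\Pi+L_{\Id-\Pi}.
\end{equation}
Define also $J_\Pi=\sum_{u\in\Pi,\,v}\pi(E_{uv})\otimes|uv\rangle$, a map from $V$ to $V\otimes\bar\B\otimes\B$.

We need a weighted form of Fact \ref{fact:rep}(3), which is proved in Appendix \ref{app:flips}.

\begin{lemma}\label{lem:flips}
Let $0\leq t\leq\Id$ act on $V\otimes\mathfrak k$, and let $t_m$ be its copy on $V$ and the $m$-th factor of $\mathfrak k^{\otimes n}$. Assume that $\|[t_1,t_2]\|\leq\eta$, where $0<\eta\leq1$. In any state on $\C^p\otimes V\otimes\Sym^n(\C^p\otimes\mathfrak k)$,
\[
\Big\langle\sum_{m=1}^nF_{0m}\otimes t_m\Big\rangle\leq C\big(\av R+n\eta^{1/6}+\eta^{-1/3}\big).
\]
Here $F_{0m}$ exchanges the first copy of $\C^p$ with that of the $m$-th particle, and $R$ is the first-row operator of $(\C^p)^{\otimes n}$.
\end{lemma}

\begin{proposition}\label{prop:creation}
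The following hold in any state on $\A\otimes V\otimes\cF(\mathfrak h)$ with $\av N<\infty$.
\begin{enumerate}
\item $|\av{L_\Pi}|^2\leq kd^2+2k^2d+k^2\av{R^{(3)}_\Pi}+(2k+d)\av N$.
\item If $k\leq d\log d$ and $\Gamma\geq\max(\|J_\Pi\|^2,d^{3/2})$, then
$|\av{L_\Pi}|^2\leq C\,\Gamma\,\av{d+R^{(1)}_Q+R^{(2)}_Q+d^{-1/24}N}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For an operator $X=\sum_\alpha T_\alpha\otimes c_\alpha^\dagger$, the commutation relations give
\begin{equation}\label{eq:normal}
X^\dagger X=\sum_\alpha T_\alpha^\dagger T_\alpha+\sum_m\sum_{\alpha,\beta}T_\alpha^\dagger T_\beta\otimes\kb\beta\alpha_m,\qquad
XX^\dagger=\sum_m\sum_{\alpha,\beta}T_\beta T_\alpha^\dagger\otimes\kb\beta\alpha_m,
\end{equation}
where $m$ runs over the particles. Both $\av{X^\dagger X}$ and $\av{XX^\dagger}$ bound $|\av X|^2$.

In each case below, the sum over $\alpha,\beta$ is a tensor product. One factor acts on $\A$ and legs $1,2$, and the other on $V$ and legs $3,4$. Write $J=J_\Pi$. For $XX^\dagger$ the second factor is $JJ^\dagger$. For $X^\dagger X$ it is
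\begin{equation}\label{eq:D}
\sum_{u,u'\in\Pi}\sum_{v,v'}\pi(E_{vu})\pi(E_{u'v'})\otimes\kb{u'v'}{uv}=JJ^\dagger+D,
\end{equation}
where
\[
D=\sum_{u,u'\in\Pi}\sum_{v,v'}\big(\delta_{uu'}\pi(E_{vv'})-\delta_{vv'}\pi(E_{u'u})\big)\otimes\kb{u'v'}{uv}.
\]
The first part of $D$ is a compression of a sum of $k$ flips. The second is a compression of a sum of $k$ operators $\Phi$ sharing leg $3$. Hence $\|D\|\leq2k+d$ by Fact \ref{fact:rep}(3).

(1) Take $X=L_\Pi$. By Fact \ref{fact:rep}(2), $\sum T_\alpha^\dagger T_\alpha\leq d\,J^\dagger J\leq dk(d+k)$. The factor on $\A$ and legs $1,2$ is a compression of the flip between $\A$ and leg $2$, so it is a Hermitian contraction. Therefore
\[
X^\dagger X\leq dk(d+k)+\sum_mJ_mJ_m^\dagger+(2k+d)N.
\]
The map $J$ is a sum of $k$ terms, one for each copy $\B_j$. The Cauchy--Schwarz inequality gives $J_mJ_m^\dagger\leq k\sum_j\Phi^\Pi_{jm}$, where $\Phi^\Pi_{jm}=\sum_{u,u'\in\Pi}E_{u'u}\otimes\kb{u'}u$ acts on $\B_j$ and leg $3$ of particle $m$. By Fact \ref{fact:rep}(3), $\sum_m\Phi^\Pi_{jm}\leq d+R^{(3)}_\Pi$ for each $j$. This proves (1).

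(2) Write $L_\Pi=X_1+X_2$, where $X_1$ collects the terms with $x\in Q$, $y\in P$, and $X_2$ those with $y\in Q$.

In $X_1X_1^\dagger$, the first factor is $\Phi^Q$ between $\A$ and leg $1$, tensored with $P$ on leg $2$. It is positive, and $JJ^\dagger\leq\Gamma$. So Fact \ref{fact:rep}(3) gives $X_1X_1^\dagger\leq\Gamma(d+R_Q^{(1)})$.

For $X_2$, put $t=JJ^\dagger/\Gamma$. By \eqref{eq:normal} and \eqref{eq:D},
\begin{equation}\label{eq:X2}
X_2^\dagger X_2\leq d\,\Gamma+(2k+d)N+\Gamma\sum_mF^Q_{0m}\otimes t_m,
\end{equation}
where $F^Q_{0m}$ is the flip between the ranges of $Q$ in $\A$ and in leg $2$ of particle $m$.

We check that the $t_m$ almost commute. Equation \eqref{eq:D} says that $\|J_1^\dagger J_2-J_2J_1^\dagger\|\leq2k+d$. Next,
\[
J_1J_2-J_2J_1=\sum_{u,u'\in\Pi}\sum_{v,v'}\big(\delta_{vu'}\pi(E_{uv'})-\delta_{v'u}\pi(E_{u'v})\big)\otimes|uv\rangle_1|u'v'\rangle_2 .
\]
Up to the order of the legs, each of the two terms is $J\otimes\sum_{u\in\Pi}|uu\rangle$. So this operator has norm at most $2\sqrt{d\Gamma}$. Now $\Gamma^2t_1t_2$ is within $\Gamma(2k+d)$ of $(J_1J_2)(J_2J_1)^\dagger$. Subtracting the adjoint, we get
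\[
\|[t_1,t_2]\|\leq4\sqrt{d/\Gamma}+2(2k+d)/\Gamma\leq Cd^{-1/4}.
\]
The Fock space is the tensor product of the Fock spaces of the modes with $y\in Q$ and with $y\in P$. Apply Lemma \ref{lem:flips} in each particle number sector of the first one, with $\eta=Cd^{-1/4}$ and with $\mathfrak k$ made of legs $1,3,4$. The last sum in \eqref{eq:X2} then has expectation at most $C\av{R^{(2)}_Q+d^{-1/24}N+d}$. Since $2k+d\leq C\Gamma d^{-1/24}$, (2) follows.
\end{proof}

\subsection{Two estimates on the largest eigenvalue}
Let $k\leq d\log d$, and take the random state and projections of Proposition \ref{prop:state}. Lemma \ref{lem:lowrank} bounds $H_V(PGP)$ by a scalar function of $G$ that does not depend on $P$. Also $\E\max(h_\cS(G),0)\leq e_\infty+1/d$, because $h_\cS(G)\geq\tr G$. So (a), (b), \eqref{eq:sep} and \eqref{eq:split} give
\begin{equation}\label{eq:master}
\Lambda(V)\leq(1+4\e+o(1))\Big(ke_\infty+C\sqrt{kd}\log^7d+2\E|\av{L_\Id}|\Big).
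\end{equation}

\begin{proposition}\label{prop:small}
If $k\leq d$, then $e_k\leq\big(1+C(k/d)^{1/3}+o(1)\big)\,2d/\sqrt k$.
\end{proposition}

\begin{proof}
Take $V=\B^{\otimes k}$, so that $\Lambda(V)=ke_k$. If $k\leq d^{3/4}$, use the state of Lemma \ref{lem:gibbs}. Proposition \ref{prop:creation}(1) with $P=0$, $\Pi=\Id$ and $R^{(3)}_\Id\leq N$ gives $|\av L|^2\leq(1+o(1))kd^2$, which suffices.

Let now $d^{3/4}\leq k\leq d$, and use \eqref{eq:master}. By Proposition \ref{prop:creation}(1) for the projection $\Id-\Pi$, and by (c),
\[
\E|\av{L_{\Id-\Pi}}|\leq(1+o(1))\sqrt k\,d+Ck\sqrt{d/\e}.
\]
Expand $J_\Pi^\dagger J_\Pi$ over pairs of copies of $\B$. The $k$ diagonal terms have norm at most $r$, and the others have norm at most $1$. Thus $\|J_\Pi\|^2\leq k(r+k)$, and Proposition \ref{prop:creation}(2) applies with $\Gamma=2k^2$. With (c) it gives $\E|\av{L_\Pi}|\leq Ck\sqrt{d/\e}$. Altogether,
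\[
ke_k\leq(1+4\e+o(1))\big(2\sqrt k\,d+Ck\sqrt{d/\e}\big).
\]
Choose $\e=(k/d)^{1/3}/4$.
\end{proof}

\begin{proposition}\label{prop:big}
If $k\geq d$, then $e_k\leq e_\infty+\big(C(d/k)^{1/4}+o(1)\big)\sqrt d$.
\end{proposition}

\begin{proof}
Since $e_k$ is nonincreasing in $k$ and $(\log d)^{-1/4}=o(1)$, we may assume $k\leq d\log d$. Let $\e=(d/k)^{1/4}/4$. Call a row of a Young diagram \emph{long} if it has more than $d/\e$ boxes. For $m\leq k$, let $W_m\subset\B^{\otimes m}$ be the sum of the isotypic components with no long row. We only consider those $m$ with $W_m\neq0$.

On $W_m$, Fact \ref{fact:rep}(2) allows $\Gamma=2kd/\e$ in Proposition \ref{prop:creation}(2) with $\Pi=\Id$. Hence
\[
\E|\av{L_\Id}|\leq C\sqrt k\,d/\e=16C\e k\sqrt d .
\]
Put $\Delta_m=\lmax(H_{W_m}(G))-m\,h_\cS(G)$, with $\Delta_0=0$. Inequality \eqref{eq:master}, with $m$ in place of $k$, gives $\E\Delta_m\leq(C\e+o(1))k\sqrt d$. Each $\Delta_m$ is $2k$-Lipschitz, so Gaussian concentration yields
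\[
\E\max_m\Delta_m\leq\max_m\E\Delta_m+Ck\sqrt{\log k}\leq(C\e+o(1))k\sqrt d.
\]
A diagram $\lambda$ with $k$ boxes has $\ell\leq\e k/d$ long rows. Let $\mu$ be the diagram formed by its other rows. By Pieri's rule, $V_\lambda$ embeds in $\Sym^{\lambda_1}(\B)\otimes\cdots\otimes\Sym^{\lambda_\ell}(\B)\otimes V_\mu$. On this product $H(G)$ is a sum of one term for each factor. Applying Lemma \ref{lem:sym} to the first $\ell$ terms and maximising over $\lambda$, we get
\[
\lmax(H(G))\leq k\,h_\cS(G)+2\e k\|G\|_\times+\max_m\Delta_m .
\]
Take expectations and use \eqref{eq:sep}.
\end{proof}

\subsection{Conclusion}

\begin{theorem}\label{th:width}
There are universal constants $c,C>0$ and a sequence $\eta_d\to0$ such that the following hold on $\C^d\otimes\C^d$ for all large $d$.
\begin{enumerate}
\item If $1\leq k\leq d$, then
\[
(1-\eta_d)\sqrt{1+\frac kd}\ \leq\ \frac{w(\cE_k)}{2/(\sqrt k\,d)}\ \leq\ 1+C\Big(\frac kd\Big)^{1/3}+\eta_d .
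\]
The lower bound holds for every $k$.
\item If $k\geq d$, then
\[
1+c\,\frac dk\ \leq\ \frac{w(\cE_k)}{w(\cS)}\ \leq\ 1+C\Big(\frac dk\Big)^{1/4}+\eta_d .
\]
\end{enumerate}
In particular, $w(\cE_k)$ is of order $1/\big(d\sqrt{\min(k,d)}\big)$ uniformly in $k$. For any sequence $k=k(d)$,
\[
w(\cE_k)\sim\frac2{\sqrt k\,d}\iff\frac kd\to0,\qquad\qquad w(\cE_k)\sim w(\cS)\iff\frac kd\to\infty .
\]
\end{theorem}

\begin{proof}
Combine Propositions \ref{prop:lower}, \ref{prop:small} and \ref{prop:big} with \eqref{eq:sep}. For the last equivalence, note also that $w(\cE_k)\geq w(\cE_d)\geq(1+c)w(\cS)$ when $k\leq d$.
\end{proof}

\section{$k$-extendibility of random-induced states for growing $k$}\label{sec:threshold}

Let $\mu_{d^2,s}$ be the law of the marginal on $\A\otimes\B$ of a uniform pure state on $\A\otimes\B\otimes\C^s$. In this section both $d$ and $k$ tend to infinity.

\subsection{Strategy}
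For a Hermitian $X$ on $\A\otimes\B$, let $\nu(X)$ be the gauge of $(X-\tr X)/d^2$ with respect to the convex body $\cE_k-\Id/d^2$. The function $\nu$ is sublinear and is unchanged by adding scalars. A state $\rho$ is $k$-extendible if and only if $\nu(d^2\rho)\leq1$. We use three bounds:
\begin{equation}\label{eq:nu}
\nu(X)\leq\tr X\ \text{ if }X\in\mathbf R_+\cE_k,\qquad\nu(X)\leq d\sqrt{\tr X^2},\qquad\nu(X_\A\otimes\Id)\leq2\sqrt{d\tr X_\A^2}.
\end{equation}
The first is the definition. The second is the Gurvits--Barnum theorem \cite{GB}, by which $\Id+X$ is separable when $\|X\|_2\leq1$. The third follows from the first, applied to $(X_\A+\|X_\A\|)\otimes\Id$.

Put $g=G/d$. By \cite{ASY}, the threshold is governed by $\E\nu(g)$. We bound this quantity by constructing an extension whose marginal is $\Id+ag/\sqrt k$, with $a$ close to $2$, plus terms of small gauge. Some of these terms are controlled by the following comparison, whose proof is the majorization argument of \cite{ASY}.

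\begin{lemma}\label{lem:major}
Let $\psi$ be a sublinear function on the Hermitian operators on $\A\otimes\B$, unchanged by adding scalars. If the law of $Y$ is invariant under unitary conjugation, then $\E\psi(Y)\leq C\,\E\|Y\|\,\E\psi(g)$.
\end{lemma}

\begin{proof}
Let $n=d^2$ and $\phi(y)=\E\psi(U\mathrm{diag}(y)U^\dagger)$, with $U$ Haar distributed. This function is sublinear and symmetric, hence monotone for majorization. Let $z$ be the mean of the decreasingly ordered spectrum of $g$. Then $\sum z_i=0$ and $\phi(z)\leq\E\psi(g)$, and the semicircle law gives $\sum|z_i|\geq cn$. The partial sums of $z$ are concave, so $z_1+\dots+z_j\geq\frac c2\min(j,n-j)$. Thus every vector $y$ with zero sum is majorized by $(2/c)\max_i|y_i|\,z$. Apply this to the spectrum of $Y-\tr Y$.
\end{proof}

\subsection{A gauge estimate}

\begin{proposition}\label{prop:gauge}
As $k,d\to\infty$, at arbitrary relative rates,
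\[
(1-o(1))\frac d{e_k}\leq\E\nu(g)\leq(1+o(1))\frac{\sqrt k}2 .
\]
\end{proposition}

\begin{proof}
Let $G_0=G-\tr G$. By duality, $\|G_0\|_2^2\leq d^3\nu(g)\,h_{\cE_k}(G_0)$. The Cauchy--Schwarz inequality gives $(\E\|G_0\|_2)^2\leq d^3e_k\E\nu(g)$, which is the lower bound.

For the upper bound, let $\xi_1,\xi_2,\dots$ be free standard semicircular elements on the full Fock space, with vacuum $\Omega$ and trace $\tau$. Write $g_j=g_{\A\B_j}$. For a fixed word $\omega$ in the labels $1,2,\dots$, Lancien's moment formula gives
\begin{equation}\label{eq:free}
\E\tr\omega(g_1,g_2,\dots)=\tau(\omega(\xi_1,\xi_2,\dots))+O(d^{-2}).
\end{equation}
See \cite[Proposition D.1 and the proof of Proposition 2.3]{Lancien}; the error is $O(d^{-2})$ because the defects in that expansion are even.

Fix $a_0\in(0,2)$ and let $\xi=k^{-1/2}\sum_{j\leq k}\xi_j$, which is standard semicircular. Choose a square $f$ of a real polynomial such that $\tau(f(\xi))=1$ and $a:=\tau(\xi f(\xi))\geq a_0$. The constants in $O(\cdot)$ below depend only on $f$. Let $g^\circ=g-(\tr_\B g)\otimes\Id$, and let $\mathsf T$ be the normalised partial trace over $\B_2,\dots,\B_k$. Then
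\[
X=\mathsf T f\Big(k^{-1/2}\sum_{j=1}^kg_j^\circ\Big)\in\mathbf R_+\cE_k ,
\]
since the operator under $\mathsf T$ is positive and permutation invariant.

Expand $X$ in words. For a word $\omega$, define the real polynomial $q_\omega$ by letting $q_\omega(\xi_1)\Omega$ be the projection of $\omega(\xi_1,\xi_2,\dots)\Omega$ onto the tensors that involve only the label $1$. Its degree is at most the number of occurrences of $1$ in $\omega$. We claim that
\begin{equation}\label{eq:word}
\E\tr\big|\mathsf T\omega(g_1^\circ,g_2^\circ,\dots)-q_\omega(g)\big|^2=O(d^{-2}).
\end{equation}
All moments of $d\|\tr_\B g\|$ are bounded, so we may replace $g^\circ$ by $g$. Let $\omega'$ be $\omega$ with its labels other than $1$ replaced by new ones. The left side is then
\[
\E\tr\big[(\omega(g_1,g_2,\dots)-q_\omega(g_1))(\omega'(g_1,g_2,\dots)-q_\omega(g_1))^\dagger\big].
\]
The corresponding free moment vanishes. Indeed, each tensor in $(\omega-q_\omega)\Omega$ contains an old label other than $1$, and no tensor in $(\omega'-q_\omega)\Omega$ does. So \eqref{eq:word} follows from \eqref{eq:free}.

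If a label other than $1$ occurs exactly once in $\omega$, then both $\mathsf T\omega(g_1^\circ,g_2^\circ,\dots)$ and $q_\omega$ vanish. Among the remaining words of length $p$, there are $O(k^{(p-m)/2})$ in which $1$ occurs $m$ times. Their total weight in $X$ is therefore $O(k^{-m/2})$. Summing \eqref{eq:word} by the triangle inequality, separately for $m=0$ and $m\geq1$, we obtain
\[
X=q(g)+Y_\A\otimes\Id+Y,\qquad\E\tr Y_\A^2=O(d^{-2}),\qquad\E\tr Y^2=O(k^{-1}d^{-2}).
\]
Here $Y_\A$ and $Y$ are Hermitian, and $q$ is the weighted sum of the $q_\omega$. By construction $\tau(q(\xi_1))=1$, and so $\E\tr X=1+O(1/d)$. By symmetry, $\tau(\xi_1q(\xi_1))=\tau(\xi_1f(\xi))=a/\sqrt k$. The coefficients of $q$ in degrees at least $2$ come from words with $m\geq2$. Hence
\[
q(x)=1+\frac a{\sqrt k}\,x+\frac1k\,\tilde q(x),
\]
where $\tilde q$ has degree and coefficients $O(1)$. Now \eqref{eq:nu} and Lemma \ref{lem:major} give
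\begin{align*}
\frac a{\sqrt k}\E\nu(g)&\leq\E\nu(X)+\frac1k\E\nu(-\tilde q(g))+\E\nu(-Y_\A\otimes\Id)+\E\nu(-Y)\\
&\leq1+O(k^{-1})\E\nu(g)+O(d^{-1/2})+O(k^{-1/2}).
\end{align*}
Thus $\limsup\E\nu(g)/\sqrt k\leq1/a_0$. Let $a_0$ tend to $2$.
\end{proof}

\subsection{Conclusion}

\begin{theorem}\label{th:threshold}
Fix $0<\e<1$. Let $d\to\infty$ and $k=k(d)\to\infty$, and let $\rho\sim\mu_{d^2,s}$ with $s=s(d)$.
\begin{enumerate}
\item If $s\geq(1+\e)kd^2/4$, then $\mathbf P(\rho\in\cE_k)\to1$.
\item If $s\leq(1-\e)/w(\cE_k)^2$, then $\mathbf P(\rho\in\cE_k)\to0$.
\end{enumerate}
In particular, if $k\to\infty$ and $k/d\to0$, then $k$-extendibility has a sharp threshold at $s\sim kd^2/4$. If $k$ is of order $d$, the transition takes place at $s$ of order $d^3$.
\end{theorem}

\begin{proof}
Suppose first that $s/d^2\to\infty$, as is the case in (1). By \cite[Proposition 3.1]{ASY}, the mean gauges of $\rho-\Id/d^2$ and of $G_0/(d^2\sqrt s)$ are then equivalent, uniformly over convex bodies with $0$ in their interior. This reads
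\[
\E\nu(d^2\rho)\sim\frac d{\sqrt s}\E\nu(g).
\]
By \eqref{eq:nu}, $\nu(d^2\rho)$ is a $2d^2$-Lipschitz function of the underlying unit vector in $\C^{d^2s}$. L\'evy's lemma bounds its variance by $Cd^2/s\to0$. By Proposition \ref{prop:gauge}, its mean is at most $(1+\e)^{-1/2}+o(1)$ in case (1), and at least $(1-\e)^{-1/2}-o(1)$ in case (2). Both claims follow.

Passing to subsequences, it remains to prove (2) when $s/d^2$ has a finite limit. Let $P$ project onto the eigenvectors of the $\lfloor d^2/2\rfloor$ largest eigenvalues of $\rho$, with ties broken in a unitarily invariant way. There is $\delta>0$ such that $\Tr(P\rho)\geq1/2+\delta$ with probability tending to $1$. This follows from the Mar\v cenko--Pastur law if the limit is positive, and from the rank of $\rho$ if it is zero. On the other hand, Lemma \ref{lem:major} for the nonnegative function $\psi=h_{\cE_k}-\tr$ gives $\E\psi(P)\leq Ce_k/d$, which tends to $0$ by Theorem \ref{th:width}. So $h_{\cE_k}(P)\to1/2$ in probability, and $P$ witnesses that $\rho\notin\cE_k$.

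The last two assertions follow from Theorem \ref{th:width}.
\end{proof}

\section{Miscellaneous questions}\label{sec:questions}

When $k/d\to\alpha\in(0,\infty)$, Theorem \ref{th:width} shows that $w(\cE_k)$ exceeds both $2/(\sqrt k\,d)$ and $w(\cS)$ by a constant factor. We do not know whether $d^{3/2}w(\cE_k)$ converges in this regime, and we do not claim that the exponents $1/3$ and $1/4$ are optimal. It would also be interesting to know whether $1/w(\cE_k)^2$ is the sharp threshold for every sequence $k\to\infty$. Theorem \ref{th:threshold} proves this only when $k/d\to0$.

\appendix

\section{Proof of Lemma \ref{lem:measure}: locating the heavily occupied directions}\label{app:measure}

\subsection{The case $\mathfrak k=\C^d$}
Use the Segal--Bargmann picture. A vector of $\cF(\C^d\otimes\C^d)$ is an antiholomorphic function $f$ of a $d\times d$ matrix $Z$, square-integrable for the standard complex Gaussian measure. For $\varphi\geq0$, let $T_\varphi$ be the operator with $\langle f,T_\varphi f\rangle=\E[\varphi(Z)|f(Z)|^2]$. Let $P(Z)$ project onto the top $r$ left singular vectors of $Z$. Define
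\[
\mathsf M(\mathcal O)=T_{\mathbf 1\{P(Z)\in\mathcal O\}} .
\]

For every projection $Q\neq0$ we have $R_Q\leq T_{\|QZ\|^2}$. Indeed, both operators act only on the factor $\cF(Q\C^d\otimes\C^d)$, and both commute with $U(Q\C^d)\times U(d)$. The decomposition of this factor into the spaces $V_\lambda\otimes V_\lambda$ is multiplicity free, so both operators are scalar on each summand. A highest weight vector $f$ is homogeneous of degree $\lambda_1$ in one row of $QZ$. Under the density $|f|^2$, the mean squared length of that row is $\lambda_1+d$, and this length is at most $\|QZ\|$.

Both sides of the inequality to be proved commute with $N$, so let $f$ be a unit vector of degree $n$. Then $(U_\e f)(Z_1,Z_2)=f(\sqrt{1-\e}\,Z_1+\sqrt\e\,Z_2)$. Write $\E_f$ for expectation under the density $|U_\e f|^2$. Under this law, $W=\sqrt\e\,Z_1-\sqrt{1-\e}\,Z_2$ is still a standard complex Gaussian matrix. Denoting singular values by $s_i$, the expectation in $f$ of the operator to be bounded is at most
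\[
\E_f\|(\Id-P(Z_2))Z_1\|^2\leq\frac2\e\E_f\big[\|W\|^2+s_{r+1}(Z_2)^2\big]\leq\frac2\e\Big(Cd+\frac1r\E_f\phi(Z_2)^2\Big),
\]
where $\phi=(s_1^2+\dots+s_r^2)^{1/2}$. The function $\phi$ is $1$-Lipschitz, with Gaussian mean at most $C\sqrt{rd}$. So $\|\phi^2\|_{L^{n+1}}\leq C(rd+n)$ for the Gaussian measure. For $n\geq1$, Gaussian hypercontractivity gives $\|U_\e f\|^2_{L^{2+2/n}}\leq(1+2/n)^n\leq e^2$. By H\"older's inequality, $\E_f\phi(Z_2)^2\leq C(rd+n)$, and this is also true for $n=0$. The lemma follows in this case.

\subsection{The general case}
Let $\mathcal A_n$ be the algebra of operators on $(\C^d)^{\otimes n}$ that commute with all permutations. It acts on $\Sym^n(\C^d\otimes\mathfrak k)$ for every $\mathfrak k$. By Schur--Weyl duality, for $\mathfrak k=\C^d$ this action is faithful and its image is the commutant of $U(\mathfrak k)$. Since $P(ZU)=P(Z)$ for unitary $U$, the measurement constructed above preserves the particle number and comes from measurements $\mathsf M_n$ with values in $\mathcal A_n$. These define $\mathsf M$ for every $\mathfrak k$.

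On the $n$-particle sector, the operator to be bounded is the image of
\[
\sum_{I\subset[n]}\e^{|I|}(1-\e)^{n-|I|}\int(R_{\Id-P})_{[n]\setminus I}\otimes\mathsf M_{|I|}(\mathrm dP)_I\ \in\ \mathcal A_n .
\]
This element does not depend on $\mathfrak k$. It is at most $C(d+n/r)/\e$ in a faithful representation of $\mathcal A_n$, hence in every representation. \qed

\section{Proof of Lemma \ref{lem:flips}: flips with almost commuting weights}\label{app:flips}

Let $R_{[q]}$ be the first-row operator of the first $q$ factors of $(\C^p)^{\otimes n}$. The following estimate is an analogue of the first moment bound for longest increasing subsequences.

\begin{lemma}\label{lem:sample}
If $1\leq q\leq n/2$, then $\av{R_{[q]}}\leq C\big(\sqrt q+q\av R/n\big)$ in every permutation-invariant state on $(\C^p)^{\otimes n}$.
\end{lemma}

\begin{proof}
The operator $R$ lies in the centre of the algebra generated by the permutations. We may therefore condition on it, and assume that $R=\ell$ on the support of the state. Let $S_I$ be the symmetriser of the factors in $I$, and let $S_i=S_{[i]}$. For $2\leq i\leq q$,
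\[
S_i=\tfrac1iS_{i-1}\big(\Id+(i-1)F_{1i}\big)S_{i-1}.
\]
Permutation invariance and Fact \ref{fact:rep} give
\[
(n-i+1)\av{S_{i-1}F_{1i}S_{i-1}}\leq\Big\langle S_{i-1}\sum_{m=2}^nF_{1m}\,S_{i-1}\Big\rangle\leq\ell\av{S_{i-1}}.
\]
Hence $\av{S_j}\leq\prod_{i\leq j}(1/i+2\ell/n)\leq(1+2j\ell/n)^j/j!$ for $j\leq q$.

Next, consider an irreducible representation $W$ of $\mathfrak S(q)$ whose first row has at least $j$ boxes. Its subspace $W_0$ of $\mathfrak S(j)$-invariant vectors is nonzero, and it is stable under $\mathfrak S(j)\times\mathfrak S(q-j)$. So $W$ is spanned by $\binom qj$ translates of $W_0$. The positive central element $\sum_{I\subset[q],|I|=j}S_I$ therefore acts on $W$ as the scalar $\binom qj\dim W_0/\dim W\geq1$. It follows that
\[
\av{\mathbf 1\{R_{[q]}\geq j\}}\leq\binom qj\av{S_j}\leq\Big(\frac{e^2q(1+2j\ell/n)}{j^2}\Big)^j .
\]
This is at most $2^{-j}$ once $j\geq C(\sqrt q+q\ell/n)$. Summing over $j$ proves the lemma.
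\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flips}]
Let $q=\lceil\eta^{-1/3}\rceil$. If $n<2q$, the trivial bound $n$ suffices. So assume $n\geq2q$.

Measure $t_1,\dots,t_q$ in this order, with Kraus operators $\sqrt{t_m}$ and $\sqrt{\Id-t_m}$. Let $I\subset[q]$ be the set of indices that give the first outcome. This defines a measurement $(M_I)_{I\subset[q]}$ on $V\otimes\mathfrak k^{\otimes q}$, whose marginals are
\[
\tilde t_m=\sum_{I\ni m}M_I=\Theta_1\circ\dots\circ\Theta_{m-1}(t_m),\qquad\Theta_i(X)=\sqrt{t_i}\,X\sqrt{t_i}+\sqrt{\Id-t_i}\,X\sqrt{\Id-t_i}.
\]
The $j$-th Taylor coefficient of $\sqrt{1-z}$ is $O(j^{-3/2})$. For $z\in\{t_i,\Id-t_i\}$ we have $\|[z^j,t_m]\|\leq\min(2,j\eta)$. So both square roots commute with $t_m$ up to an error $C\sqrt\eta$, and $\|\Theta_i(t_m)-t_m\|\leq C\sqrt\eta$. The maps $\Theta_i$ are contractions, so telescoping gives $\|\tilde t_m-t_m\|\leq Cq\sqrt\eta$.

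The operators $M_I$ and the flips act on different tensor factors. By Fact \ref{fact:rep},
\[
\sum_{m\leq q}F_{0m}\otimes\tilde t_m=\sum_{I\subset[q]}\Big(\sum_{m\in I}F_{0m}\Big)\otimes M_I\leq R_{[q]} .
\]
The symmetry of the state and Lemma \ref{lem:sample} now give
\[
\Big\langle\sum_{m\leq n}F_{0m}\otimes t_m\Big\rangle=\frac nq\Big\langle\sum_{m\leq q}F_{0m}\otimes t_m\Big\rangle\leq C\Big(\av R+\frac n{\sqrt q}+nq\sqrt\eta\Big)\leq C\big(\av R+n\eta^{1/6}\big).\qedhere
\]
\end{proof}

\end{document}
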